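\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\myr}{\mathsf{Myerson}}
\newcommand{\spa}{\mathsf{SPA}}
\newcommand{\vcg}{\mathsf{VCG}}
\newcommand{\fpa}{\mathsf{FPA}}
\newcommand{\pab}{\mathsf{PAB}}
\newcommand{\std}{\mathsf{STD}}
\newcommand{\htm}{\mathsf{HTM}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Beating the First-Price Auction without Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bidders with independent, regular, non-identical value distributions, Guruganesh, Mehta, Wang and Wang gave a truthful prior-independent auction that either approximates Myerson's revenue within a ratio of $O(\ln\tau)$ or earns $\tau$ times the second-price revenue. We ask whether the second-price auction in this guarantee can be replaced by the first-price auction, played in a Bayes--Nash equilibrium without overbidding. We give an example on which their mechanisms earn a vanishing fraction of the first-price revenue. We then show that the replacement is possible and that the best ratio is $2\ln\tau+2\ln\ln\tau\pm O(1)$. The lower bound holds for all dominant-strategy truthful mechanisms, already with two bidders. The matching mechanism meets the same guarantee against every \emph{standard} auction, in which the highest bids win and nobody pays more than their bid, even if bidders have side information about each other. Along the way we determine the revenue of every such first-price equilibrium up to a constant factor, on every regular instance. For a fixed number $k$ of identical items, the best ratio against all standard auctions is asymptotic to $(1+1/k)\ln\tau$. Against the pay-as-bid auction without side information, it is asymptotic to $\ln\tau$ for every $k\ge2$.
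\end{abstract}

\section{Introduction}

A seller who knows the bidders' value distributions can maximize revenue with Myerson's auction~\cite{Mye81}. Prior-independent auction design asks what can be done without this knowledge. For i.i.d.\ regular bidders, the second-price auction already earns a constant fraction of the optimum~\cite{DRY15}. For heterogeneous bidders, no truthful prior-independent auction does.

Guruganesh, Mehta, Wang and Wang~\cite{GMWW22} found a guarantee that survives heterogeneity. For every $\tau>e$, they give a truthful prior-independent auction that earns at least
\[
\min\left(\Omega\Big(\frac1{\ln\tau}\Big)\cdot\myr,\ \tau\cdot\spa\right)
\]
on all independent regular distributions, where $\spa$ is the second-price revenue. Either the auction is approximately optimal, or it is far better than the seller's default.

That default, however, need not be the second-price auction. The first-price auction also requires no knowledge on the seller's part, and it is widely used in display advertising~\cite{PST20}. With heterogeneous bidders the two formats are not revenue equivalent~\cite{MR00}. In this paper we determine how far the guarantee can be strengthened by replacing the second-price auction with the first-price auction, or with the best standard auction for the instance.

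\subsection{Our Results and Techniques}

\subsubsection*{Metric and Benchmarks}
A \emph{reference} $A$ assigns a revenue to each instance. We say that $\rho$ is \emph{achievable} against $A$ at $\tau$ if some dominant-strategy incentive-compatible (DSIC) prior-independent mechanism earns at least
\[
\min\left(\frac{\myr}{\rho},\ \tau\cdot A\right)
\]
on every instance with independent regular values. We write $\rho(A,\tau)$ for the infimum of the achievable ratios.

Our first reference, $\fpa$, is the revenue of the best Bayes--Nash equilibrium of the first-price auction. Our second, $\std$, is the best equilibrium revenue over all standard auctions and all forms of side information for the bidders. It covers the first-price, second-price and all-pay formats, and the choice may be tailored to the instance. Two observations frame the problem.

\begin{itemize}
\item \textbf{Beating the second-price auction is not enough.} Let one buyer have value $x$ and the other have an equal-revenue value. Then $\spa=1+\ln x$ and $\fpa\ge\sqrt x$. The mechanisms of~\cite{GMWW22} earn $O(\ln x)$, so they have no guarantee against $\fpa$ (Theorem~\ref{thm:fail}).
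\item \textbf{Overbidding has to be excluded.} With values $1$ and $x$, the first-price auction has an equilibrium in which both buyers bid $x$ and the stronger one wins. Admitting it would turn the reference into $\myr$, which cannot be approximated on these instances~\cite{GMWW22}. We therefore consider only equilibria in which nobody bids above their value.
\end{itemize}

\subsubsection*{Main results}
All results assume independent regular values and no overbidding. Our main result locates the trade-off up to an additive constant.

\begin{theorem*}[Informal]
For one item and $\tau\ge100$, both $\rho(\fpa,\tau)$ and $\rho(\std,\tau)$ equal
\[
2\ln\tau+2\ln\ln\tau\pm O(1).
\]
The lower bound uses two buyers.
\end{theorem*}

Asymmetric first-price equilibria rarely have a closed form, so we first describe their revenue. Let $T$ be the highest value among all buyers except the strongest, and let $s$ be the larger of the medians of $T$ and of the strongest buyer's value. (Section~\ref{sec:regularity} says which buyer is the strongest.)

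\begin{theorem*}[Informal]
For one item and no side information, every equilibrium of the first-price or the all-pay auction has revenue
\[
\Theta\Big(\inf_{b\ge0}\big\{\,b+s\cdot\Pr[T>b]\,\big\}\Big).
\]
No standard auction exceeds this by more than a constant factor, with or without side information.
\end{theorem*}

Thus the first-price auction is within a constant factor of the best standard auction on every instance, and the second-price auction is not. If $R=\myr/\spa$, the largest possible advantage of the first over the second is of order $\sqrt{R/\ln(2R)}$ (Corollary~\ref{cor:gap}).

With several items, the leading constant depends on what the bidders know. Let $\pab$ and $\pab^+$ be the best equilibrium revenues of the pay-as-bid auction without and with side information.

\begin{theorem*}[Informal]
For $k$ identical items, unit-demand buyers and $\tau\ge100$, both $\rho(\pab^+,\tau)$ and $\rho(\std,\tau)$ equal
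\[
\Big(1+\frac1k\Big)(\ln\tau+\ln\ln\tau)\pm O(\ln 2k).
\]
For $k\ge2$, in contrast, $\rho(\pab,\tau)=\ln\tau\pm O(\ln k+\ln\ln\tau)$.
\end{theorem*}

These ratios are all $\Theta(\ln(k\tau))$. Since VCG is a standard auction, a by-product is that the ratio $O(\ln k\cdot\ln(k\tau))$ proved against VCG in~\cite{GMWW22} improves to the tight $\Theta(\ln(k\tau))$.

\subsubsection*{Techniques}
In any standard auction, a buyer with value $v$ can bid $b$ and win whenever all other values are below $b$. This caps their expected payment at $b+v\Pr[T>b]$. Regular tails decay at least as fast as $1/b$, so the cap grows at most like $\sqrt v$. In the first-price auction the cap is attained up to a constant: if bids were much lower, lucky weak buyers would win so often that the strong buyer would prefer to shut them out.

Our mechanism prices the item at a random multiple of the second-highest bid. The multiplier has a Pareto tail, which lets revenue keep pace with $\sqrt v$ at all scales. To reach an additive constant in $\rho$, we cannot afford any constant-factor loss against $\myr$. The main danger is an unusually low second bid, and we show that one atom in the multiplier's distribution pays for this event in full.

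For the lower bound we cut the i.i.d.\ equal-revenue distribution into two kinds of instances. Small profiles are treated as deterministic instances. Where one value is large, we fix that value and leave the others random. The second kind is what forces the factor $2$.

\subsection{Related Work}

The closest work is~\cite{GMWW22}, from which we take the form of the guarantee, the use of medians as scales, and the idea of limiting supply at random. Deng et al.~\cite{DGL25} prove either-or guarantees in a model where buyers report distributions. Both papers use the second-price or VCG auction as the reference. We know of no earlier guarantee of this kind against a non-truthful auction. Revelation gaps~\cite{FH18} also compare truthful and non-truthful prior-independent mechanisms, through their worst-case approximation ratios. Our comparison is instance by instance.

Random multiples of the second-highest bid were studied for i.i.d.\ bidders in~\cite{FILS15,AB20,HJL20}. For deterministic values, Lu, Teng and Yu~\cite{LTY06} use random prices with unbounded support, and Micali and Valiant~\cite{MV08} extract a logarithmic fraction of the welfare without the top bidder. Equal-revenue lower bounds are classical~\cite{GHK06}. Reading one distribution as a mixture of product instances is the starting point of the method of Hartline and Johnsen~\cite{HJ21}.

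A second line of work concerns asymmetric first-price auctions. Vickrey~\cite{Vic61} already considered a bidder whose value is commonly known. Maskin and Riley~\cite{MR00} observed that a strong buyer may raise revenue by shutting out a weak one, and they and Kirkegaard~\cite{Kir12} rank the formats under conditions on the distributions. Hartline, Hoy and Taggart~\cite{HHT14} use deviation arguments to show that first-price revenue is approximately optimal given reserves or duplicate bidders. Our formula needs neither. The deviation in Lemma~\ref{lem:deviation}, and the idea of making it tight by informing a buyer only partially, follow the analysis of known values by Bergemann, Brooks and Morris~\cite{BBM17}.

\section{Preliminaries}

A seller has $k$ identical items and faces $n\ge k+1$ unit-demand buyers with independent values $v_i>0$. We write $v^{(j)}$ for the $j$-th highest value, and we use the name of an auction for its expected revenue. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

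Mechanisms are randomized, DSIC and individually rational. A prior-independent mechanism may depend on $n$, $k$ and $\tau$, but not on the distributions. A ratio is achievable only if it is achieved for every $n\ge k+1$. We may assume that a zero bid pays zero, since this only raises revenue. Myerson's lemma~\cite{Mye81} then says that, for fixed $v_{-i}$, buyer $i$ has the allocation probability and expected payment of a random take-it-or-leave-it price, possibly infinite. We write $\myr$ for the supremum of revenue over all mechanisms on the given instance.

\subsection{Regularity}\label{sec:regularity}

A distribution is \emph{regular} if its revenue curve $\mathcal R(q)=q\cdot\inf\{t:\Pr[v>t]\le q\}$ is concave on $(0,1)$. This includes deterministic values and the \emph{equal-revenue} distribution, for which $\Pr[v>t]=1/t$ when $t\ge1$.

The \emph{odds} of a positive random variable $M$ at $t$ are $\Pr[M>t]/\Pr[M\le t]\in[0,\infty]$. We write $o_j(t)$ for the odds of $v_j$. The \emph{median} of $M$ is the least $m$ with $\Pr[M>m]\le\frac12$. It is positive and satisfies $\Pr[M\ge m]\ge\frac12$. Statement~1 below is the closure of quasi-regular distributions under maxima, due to Feng and Jin~\cite{FJ24}. We include a proof.

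\begin{lemma}\label{lem:regular}
Let $M=\max_{j\in J}v_j$ for a nonempty set $J$ of regular buyers. Let $m$ be its median and $o(t)$ its odds.
\begin{enumerate}
\item The function $t\cdot o(t)$ is nonincreasing.
\item If $t\ge t_0\ge m$, then $\Pr[M>t]\le\sum_{j\in J}o_j(t)\le m/t$ and $\Pr[M>t]\le 2(t_0/t)\Pr[M>t_0]$.
\item If $0<t\le m$, then $\E[M\cdot\one\{M\le t\}]\ge\frac t4\Pr[M\le t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider first a single buyer. Since $\mathcal R$ is concave and nonnegative, $\mathcal R(q)/(1-q)$ is nondecreasing. Let $t<t'$ and $q=\Pr[v>t]<1$. For any $0<q'<\Pr[v>t']$,
\[
\frac{tq}{1-q}\ge\frac{\mathcal R(q)}{1-q}\ge\frac{\mathcal R(q')}{1-q'}\ge\frac{t'q'}{1-q'}.
\]
Letting $q'\uparrow\Pr[v>t']$ proves Statement~1 for one buyer, the cases of zero or infinite odds being trivial. In general $1+o=\prod_j(1+o_j)$. So $o$ is a sum of nonempty products of the nonincreasing functions $o_j$, and Statement~1 follows.

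The same identity gives $\sum_jo_j(t)\le o(t)\le(t_0/t)\,o(t_0)$. Statement~2 follows from $o(m)\le1$ and $o(t_0)\le2\Pr[M>t_0]$.

Let $F$ be the distribution function of $M$. For $y<t<m$ we have $F(t)<\frac12$, so Statement~1 gives $F(y)\le(y/t)F(t)/(1-F(t))\le2(y/t)F(t)$. For $t=m$, taking a limit gives $F(y)\le y/m\le2(y/m)F(m)$. In both cases,
\[
\E[M\cdot\one\{M\le t\}]=\int_0^t(F(t)-F(y))\dd y\ge F(t)\int_0^{t/2}\Big(1-\frac{2y}t\Big)\dd y=\frac t4F(t).\qedhere
\]
\end{proof}

Applying Statement~1 to one buyer and approaching $p$ from below, we also get
\begin{equation}\label{eq:price}
p\cdot\Pr[v_j\ge p]\le t\cdot o_j(t)\qquad\text{for }p>t.
\end{equation}

We call a buyer \emph{strongest} if removing them minimizes the median of the highest remaining value. In the analysis we label such a buyer as Buyer~1 and set
\[
T=\max_{j\ne1}v_j,\qquad u=\operatorname{median}(T),\qquad s=\max\{u,\operatorname{median}(v_1)\}.
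\]
By Lemma~\ref{lem:regular}, $\Pr[T>t]\le u/t$ and $\Pr[v_1>t]\le s/t$ for all $t>0$. If $s>u$, then $\Pr[v_1\ge s]\ge\frac12$. Offering the price $s$ to the buyers in turn shows that $\myr\ge s/2$.

\begin{lemma}\label{lem:second}
$\Pr[v^{(2)}\ge u]\ge\frac1{12}$. In particular, $u\le12\,\E[v^{(2)}]$.
\end{lemma}
\begin{proof}
Say that a set of buyers \emph{misses} if all its values are below $u$. By the choice of Buyer~1, every set of $n-1$ buyers misses with probability at most $\frac12$. Let $i$ be the least index such that $\{1,\dots,i\}$ misses with probability at most $2^{-1/2}$. Then $\{1,\dots,i-1\}$ misses with probability more than $2^{-1/2}$, so $\{i+1,\dots,n\}$ misses with probability at most $2^{-1/2}$. By independence, neither $\{1,\dots,i\}$ nor $\{i+1,\dots,n\}$ misses with probability at least $(1-2^{-1/2})^2>\frac1{12}$.
\end{proof}

\subsection{The Standard Auctions}

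In a \emph{standard auction}, buyers submit nonnegative bids, the $k$ highest bids win, and every buyer pays between zero and their own bid. In the \emph{pay-as-bid} auction, winners pay their bids and losers pay nothing. For $k=1$ this is the first-price auction. In the \emph{all-pay} auction, all buyers pay their bids.

Buyers know their own values. They may also receive \emph{side information}: signals correlated arbitrarily with the values and with each other. An \emph{equilibrium} is a mixed Bayes--Nash equilibrium in which nobody bids above their value. It is \emph{private} if there is no side information. As in~\cite{JSSZ02}, the tie-breaking rule is part of the equilibrium and may depend on the values. Our bounds on equilibrium revenue hold for every such rule.

We let $\pab$ and $\pab^+$ be the suprema of pay-as-bid revenue over private equilibria and over all equilibria, with $\sup\emptyset=0$. For $k=1$ we write $\fpa$ for $\pab$. We let $\std$ be the supremum over all standard auctions and all equilibria. Then $\pab\le\pab^+\le\std$ and $\vcg\le\std$.

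Fix an equilibrium. Let $x_i(v)$ and $P_i(v)$ be the winning probability and expected payment of buyer $i$ given $v_i=v$. Let $Y_i$ be the $k$-th highest value among the other buyers. Statements about $v$ hold almost surely.

\begin{lemma}\label{lem:deviation}
We have $P_i(v)\le v\,x_i(v)$. Moreover, for every $b\ge0$,
\[
v\,(1-x_i(v))+P_i(v)\le b+v\Pr[Y_i>b].
\]
\end{lemma}
\begin{proof}
Bidding zero gives nonnegative utility, which proves the first claim. Since nobody overbids, a bid $b'>b$ wins whenever $Y_i\le b$, and it costs at most $b'$. As $Y_i$ is independent of $v_i$, we get $v\,x_i(v)-P_i(v)\ge v\Pr[Y_i\le b]-b'$. Let $b'\downarrow b$.
\end{proof}

\subsection{The Threshold Mechanisms}

The \emph{threshold auction} with threshold $\lambda\ge1$ offers one item to the highest bidder at price $\lambda v^{(2)}$. A \emph{threshold mechanism} draws $\lambda$ independently of the bids. The single-item mechanisms of~\cite{GMWW22} draw it from a finite set. We also use the \emph{$t$-unit Vickrey auction}, which sells $t$ items at price $v^{(t+1)}$. With ties broken in a fixed order, all of these are DSIC.

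\section{Impossibility Results}

We begin with the example that separates the two references.

\begin{lemma}\label{lem:example}
Let $k=1$, let $v_1=x>1$ be deterministic, and let $v_2$ be equal-revenue. Then $x\le\myr\le x+1$, $\spa=1+\ln x$, and $\fpa\ge\sqrt x$.
\end{lemma}
\begin{proof}
No price earns more than $1$ from Buyer~2, and $\spa=\E[\min(x,v_2)]$. This gives the first two claims. For the third, put $r=\sqrt x$. On the interval $(r,2r-1)$ define
\[
w(b)=\frac{x-b}{2r-1-b},\qquad\text{so that}\qquad w(b)-b=\frac{(b-r)^2}{2r-1-b}>0.
\]
The function $w$ increases from $r$ to $\infty$. Buyer~2 bids $v_2$ if $v_2\le r$ and $w^{-1}(v_2)$ otherwise. Buyer~1 draws a bid in $(r,2r-1)$ from the distribution function
\[
G(b)=\exp\Big(-\int_b^{2r-1}\frac{\mathrm dt}{w(t)-t}\Big).
\]
The integral diverges as $b\downarrow r$, so $G$ has no atom. Nobody overbids, since $2r-1\le x$.

A bid $b\in(r,2r-1)$ gives Buyer~1 utility $(x-b)(1-1/w(b))=(r-1)^2$. A bid $b\in[1,r]$ gives $x+1-b-x/b\le(r-1)^2$. Bids below $1$ lose, and bids of at least $2r-1$ give at most $(r-1)^2$.

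For Buyer~2 with value $v$, the derivative of $(v-b)G(b)$ on $(r,2r-1)$ has the sign of $v-w(b)$. So $w^{-1}(v)$ is optimal when $v>r$, and no bid gives positive utility when $v\le r$. We have a private equilibrium whose winning bid always exceeds $r$.
\end{proof}

\begin{theorem}\label{thm:fail}
For any $\varepsilon>0$, no threshold mechanism with $\E[\lambda]<\infty$ guarantees $\min(\varepsilon\cdot\myr,\ \varepsilon\cdot\fpa)$ on regular instances, even with two buyers.
\end{theorem}
\begin{proof}
Such a mechanism earns at most $\E[\lambda]\cdot\spa$. On the instance of Lemma~\ref{lem:example} this is $O(\E[\lambda]\ln x)$, while the guarantee asks for at least $\varepsilon\sqrt x$. Let $x\to\infty$.
\end{proof}

\section{Main Result: the Single-Item Case}

Theorem~\ref{thm:fail} tells us to use thresholds with infinite mean. We state the mechanism and several lemmas for general $k$, since Section~\ref{sec:multi} uses them again.

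\begin{definition}[Heavy-Tailed Threshold Mechanisms]
Given $\alpha>1$ and $\theta\in(0,\frac12]$, assign weights to auctions as follows.
\begin{itemize}
\item Threshold auctions receive an atom of weight $1$ at $\lambda=1$, density $1/\lambda$ on $(1,\alpha)$, an atom of weight $16$ at $\lambda=\alpha$, and density $16\,\theta\,\alpha^{1-\theta}\lambda^{\theta-2}$ on $(\alpha,\infty)$.
\item For each $t=1,\dots,k$, the $t$-unit Vickrey auction receives weight $26/t$.
\end{itemize}
The total weight is
\[
L=1+\ln\alpha+\frac{16}{1-\theta}+26\sum_{t=1}^k\frac1t\le\ln\alpha+59+26\ln k.
\]
The mechanism $\htm(\alpha,\theta)$ runs one auction, drawn according to the weights divided by $L$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $k=1$ and $\tau\ge100$. There is an $\alpha$, depending only on $\tau$, such that for any number of buyers with independent regular values,
\[
\htm\Big(\alpha,\frac12\Big)\ge\min\left(\frac{\myr}{2\ln\tau+2\ln\ln\tau+O(1)},\ \tau\cdot\std\right).
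\]
\end{theorem}

\begin{corollary}\label{cor:constant}
For $k=1$, one DSIC prior-independent mechanism earns $\Omega(\std)$ on every regular instance.
\end{corollary}

We prove these by comparing both the reference and the mechanism with the scales $s$ and $u$.

\subsection{The Revenue of Standard Auctions}

Define $D=\inf_{b\ge0}\{b+s\Pr[T>b]\}$. Taking $b=0$ and $b=\sqrt{su}$, and noting that $\Pr[T>b]>\frac12$ for $b<u$, we get
\begin{equation}\label{eq:D}
\frac u2\le D\le\min\{s,\,2\sqrt{su}\}.
\end{equation}

\begin{theorem}\label{thm:formula}
Let $k=1$ and let the values be independent and regular. Then $\std\le25D$. Every private equilibrium of the first-price or the all-pay auction has revenue $\Omega(D)$.
\end{theorem}

We first bound the payments of the weaker buyers.

\begin{lemma}\label{lem:weak}
For any $k$ and any equilibrium of a standard auction, the buyers $j\ne1$ pay at most $k\,\E[\min(T,s)]+6u$ in expectation. Moreover, $\E[\min(T,s)]\le u(1+\ln(s/u))$.
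\end{lemma}
\begin{proof}
Since $P_j(v)\le v\,x_j(v)$ and at most $k$ buyers win, values of at most $s$ contribute at most $k\,\E[\min(T,s)]$. For $v>s$, we use $\Pr[Y_j>b]\le2s/b$ and Lemma~\ref{lem:deviation} with $b=\sqrt{2vs}$ to get $P_j(v)\le3\sqrt{vs}$. By Lemma~\ref{lem:regular}, these values contribute at most
\[
3s\sum_{j\ne1}\Big(\Pr[v_j>s]+\int_1^\infty\Pr[v_j>sy^2]\dd y\Big)\le3s\cdot\frac{2u}s=6u.
\]
The last claim follows by integrating $\Pr[T>t]\le\min(1,u/t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\textbf{Upper bound.} For every $b$ we have $\E[\min(T,s)]\le b+s\Pr[T>b]$. By Lemma~\ref{lem:weak} and~\eqref{eq:D}, the buyers $j\ne1$ pay at most $D+6u\le13D$.

For Buyer~1, fix $a\ge u$ and put $d=a+s\Pr[T>a]$. If $v\le s$, Lemma~\ref{lem:deviation} gives $P_1(v)\le d$. If $v>s$, take $b=a\sqrt{v/s}$. Lemma~\ref{lem:regular} gives $\Pr[T>b]\le2\sqrt{s/v}\,\Pr[T>a]$, so $P_1(v)\le2d\sqrt{v/s}$. Since $\Pr[v_1>t]\le s/t$, we have $\E[\max(1,\sqrt{v_1/s})]\le2$. Hence Buyer~1 pays at most $4d$. The infimum of $d$ over $a\ge u$ is at most $u+D\le3D$. The total is at most $25D$.

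\textbf{Lower bound.} Fix a private equilibrium with revenue $\pi$, and any $a>1024\pi$. We show that $D\le44a$.

The winner pays their bid, so by Markov's inequality all bids are below $a/32$ with probability at least $\frac{31}{32}$. The bids of the other buyers are independent of $v_j$. Thus bidding $a/32$ gives buyer $j$ utility at least $\frac{31}{32}v-\frac a{32}$. Equilibrium utility is at most $v\,x_j(v)$, so
\begin{equation}\label{eq:wins}
x_j(v)\ge\frac{15}{16}\qquad\text{for all $j$ and all $v\ge a$}.
\end{equation}
Let $N$ be the number of values that are at least $a$. There is one item, so~\eqref{eq:wins} gives $\frac{15}{16}\E[N]\le\Pr[N\ge1]\le1$. Therefore
\[
\Pr[N\ge2]\le\E[N]-\Pr[N\ge1]\le\frac{\E[N]}{16}\le\frac1{15}.
\]
Lemma~\ref{lem:second} now implies $u<a$.

\textbf{Case (1):} $s=u$. Then $D\le s<a$.

\textbf{Case (2):} $s>u$, so that $\Pr[v_1<s]\le\frac12$. For $j\ne1$, independence and~\eqref{eq:wins} give
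\[
\Pr[j\text{ wins},\ v_j>a,\ v_1\ge s]\ge\Big(\frac{15}{16}-\frac12\Big)\Pr[v_j>a].
\]
These events are disjoint, so $\Pr[\text{Buyer 1 loses},\ v_1\ge s]\ge\frac7{16}\Pr[T>a]$. On the other hand, for $v\ge s$, Lemma~\ref{lem:deviation} with $b=8a$ and Lemma~\ref{lem:regular} give
\[
1-x_1(v)\le\frac{8a}s+\Pr[T>8a]\le\frac{8a}s+\frac14\Pr[T>a].
\]
Comparing the two bounds, $s\Pr[T>a]\le\frac{128}3a$. Hence $D\le44a$.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $k=1$ and $R=\myr/\spa$. On a regular instance, the revenue $\pi$ of any private first-price equilibrium satisfies
\[
\Omega(1)\le\frac{\pi}{\spa}\le O\left(\sqrt{\frac R{\ln(2R)}}\right).
\]
The upper bound is tight up to a constant factor.
\end{corollary}
\begin{proof}
The lower bound holds because $\spa\le\std\le25D$. For the upper bound, put $z=s/\spa\le2R$. If $z$ is below a large constant, then $D\le s=O(\spa)$. Otherwise put $b=\spa\cdot\sqrt{z/\ln z}$. Since $u\le12\,\spa$, we have $u<b<s$ and $\ln(b/u)\ge\frac14\ln z$. By Lemma~\ref{lem:regular},
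\[
\spa\ge\Pr[v_1\ge s]\int_u^b\Pr[T>t]\dd t\ge\frac b4\Pr[T>b]\ln\frac bu.
\]
This gives $s\Pr[T>b]\le16b$, so $D\le17b$, as required. Lemma~\ref{lem:example} shows tightness.
\end{proof}

\subsection{The Revenue of the Mechanism}

Let $W=v^{(2)}+\dots+v^{(k+1)}$, and let $r_1=\sup_pp\Pr[v_1\ge p]$ be the monopoly revenue of Buyer~1. It matters that $r_1$ has coefficient one in the next lemma.

\begin{lemma}\label{lem:myerson}
$\myr\le r_1+25\,\E[W]$.
\end{lemma}
\begin{proof}
View any mechanism as offering each buyer a random price. Buyer~1 pays at most $r_1$ in expectation. For the other buyers, consider first prices of at most $u$. A winner $j$ pays at most $\min(v_j,u)$ at such a price, and at most $k$ buyers win. So these prices bring in at most $u+\E[W]$. By~\eqref{eq:price} and Lemma~\ref{lem:regular}, prices above $u$ bring in at most $\sum_{j\ne1}u\,o_j(u)\le u$. Finally, $2u\le24\,\E[W]$ by Lemma~\ref{lem:second}.
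\end{proof}

\begin{lemma}\label{lem:mechanism}
Let $k\ge1$, $\tau\ge1$, $\theta\in(0,\frac12]$ and $K\ge12k^2$. Put $\alpha=(32K\tau\ln(K\tau))^{1/(1-\theta)}$. On every regular instance,
\[
\htm(\alpha,\theta)\ge\min\left(\frac{\myr}L,\ \tau K\,s^\theta u^{1-\theta}\right),\quad\text{and}\quad L\le\frac{\ln(K\tau)+\ln\ln(K\tau)}{1-\theta}+O(\ln2k).
\]
\end{lemma}
\begin{proof}
The bound on $L$ is immediate from the definition. Also, with $y=\ln(K\tau)\ge\ln12+2\ln k$, we have $\ln\alpha\le8y$ and $59+26\ln k\le24y$. Hence $L\le32y$ and $\alpha^{1-\theta}\ge\tau KL$.

The weighted revenue of the Vickrey auctions is $26W$. Integrating over $\lambda$, the weighted revenue of the threshold auctions is $f(v^{(1)},v^{(2)})$, where
\[
f(v,t)=\min(v,\alpha t)+16\,v^\theta(\alpha t)^{1-\theta}\cdot\one\{v\ge\alpha t\}.
\]
If $v_1>T$, this revenue equals $f(v_1,T)$. If $v_1\le T$, then $f(v_1,T)=v_1\le W$. Writing $h(v)=\E[f(v,T)]$, we conclude that
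\begin{equation}\label{eq:weighted}
L\cdot\htm(\alpha,\theta)\ge\E[h(v_1)]+25\,\E[W].
\end{equation}
Put $H=\alpha u$. We claim that
\begin{equation}\label{eq:h}
h(v)\ge v\ \text{ for }v\le H,\qquad h(v)\ge2v^\theta H^{1-\theta}\ \text{ for }v>H.
\end{equation}
Suppose $v\le H$, and let $t=v/\alpha\le u$. When $T>t$ we have $f(v,T)=v$. When $T\le t$ we have $f(v,T)\ge16\alpha T$, and by Statement~3 of Lemma~\ref{lem:regular} this event contributes at least $4v\Pr[T\le t]$. So $h(v)\ge v$.

Suppose $v>H$. When $T\le u$ we have $f(v,T)\ge16v^\theta H^{1-\theta}\,T/u$. Statement~3 gives $\E[T\cdot\one\{T\le u\}]\ge u/8$, which proves the claim.

\textbf{Case (1):} $s\le H$. We show that $\E[h(v_1)]\ge r_1$. For a price $p\le H$, \eqref{eq:h} gives $h(v)\ge p$ whenever $v\ge p$, so $p\Pr[v_1\ge p]\le\E[h(v_1)]$. For $p>H$, we use~\eqref{eq:price} and $\Pr[v_1>H]\le\frac12$:
\[
p\Pr[v_1\ge p]\le H\,o_1(H)\le2H\Pr[v_1>H]\le\E[h(v_1)].
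\]
By~\eqref{eq:weighted} and Lemma~\ref{lem:myerson}, $L\cdot\htm(\alpha,\theta)\ge\myr$.

\textbf{Case (2):} $s>H$. Then $\Pr[v_1\ge s]\ge\frac12$, and~\eqref{eq:h} gives
\[
\E[h(v_1)]\ge s^\theta H^{1-\theta}\ge\tau KL\,s^\theta u^{1-\theta}.
\]
Now apply~\eqref{eq:weighted}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:constant}]
Theorem~\ref{thm:formula} and~\eqref{eq:D} give $\std\le50\sqrt{su}$. Apply Lemma~\ref{lem:mechanism} with $\theta=\frac12$ and $K=50$. For the corollary, take $\tau=1$ and note that $\std\le25s\le50\,\myr$.
\end{proof}

\subsection{Lower Bounds}

We now show that Theorem~\ref{thm:main} is optimal up to the additive constant.

\begin{theorem}\label{thm:lower}
For $k=1$ and $\tau\ge100$, every ratio achievable against $\fpa$ is at least $2\ln\tau+2\ln\ln\tau-O(1)$. This holds already with two buyers.
\end{theorem}

The proof uses only two properties of the reference. It assumes neither symmetry nor scale invariance of the mechanism.

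\begin{lemma}\label{lem:lower}
Let $n=k+1$ and $\tau\ge100$. Consider the following conditions on a reference $A$.
\begin{enumerate}
\item[(i)] $A\ge k$ whenever all values are deterministic and at least $1$.
\item[(ii)] $A\ge x^{1/(k+1)}$ whenever one buyer has a deterministic value $x>1$ and the others are equal-revenue.
\end{enumerate}
Under (i), every achievable $\rho$ satisfies $\rho\ge\frac12\ln(k\tau)$ and $\rho\ge\ln\tau-O(\ln2k)$. Under (i) and (ii), it satisfies
\[
\rho\ge\Big(1+\frac1k\Big)(\ln\tau+\ln\ln\tau)-O(\ln2k).
\]
\end{lemma}
\begin{proof}
Put $\rho_0=\frac12\ln(k\tau)>2.3$, and suppose that a mechanism achieves some $\rho\ge\rho_0$. Let $p_i(v)$ be its expected payments at the profile $v$. Define
\[
Z=k\tau\rho,\qquad X=(\tau\rho)^{1+1/k},\qquad\ell=\ln(Z/2).
\]
Since $\ln(\rho/2)\le\rho/2-1$, we have $1+\ell\le2.5\rho$. Draw the $n$ values i.i.d.\ from the equal-revenue distribution. Every price earns at most $1$ from such a buyer, so $\E[\sum_ip_i]\le n$. We bound the same quantity from below in two parts.

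\textbf{Small profiles.} Let $\mathcal E$ be the event $\sum_iv_i\le Z$. Regard a profile in $\mathcal E$ as a deterministic instance. Its optimal revenue is $\sum_iv_i-\min_iv_i\le Z$, so $\myr/\rho\le k\tau\le\tau A$ by (i). The guarantee forces
\[
\sum_ip_i(v)\ge\frac1\rho\Big(\sum_iv_i-\min_iv_i\Big)\qquad\text{on }\mathcal E.
\]
We have $\E[v_i\cdot\one\{v_i\le Z/2\}]=\ell$. Markov's inequality, applied to $\sum_{j\ne i}\min(v_j,Z/2)$, gives
\[
\Pr\Big[\sum_{j\ne i}v_j>\frac Z2\Big]\le\frac{2k(1+\ell)}Z\le\frac5\tau.
\]
By independence, $\E[v_i\cdot\one_{\mathcal E}]\ge(1-5/\tau)\ell$. Also $\E[\min_iv_i]=n/k\le n$. Therefore
\begin{equation}\label{eq:small}
\E\Big[\one_{\mathcal E}\sum_ip_i\Big]\ge\frac n\rho\Big(\Big(1-\frac5\tau\Big)\ell-1\Big).
\end{equation}

\textbf{One large value.} Suppose that (ii) holds and $X>Z$. Conditioning on $v_i=x\in(Z,X]$ produces an instance as in (ii). On it $\myr\ge x$, and $\tau A\ge\tau x^{1/(k+1)}\ge x/\rho$ because $x\le X$. So the mechanism earns at least $x/\rho$. The other buyers pay at most $k$ in expectation, which leaves $\E[p_i\mid v_i=x]\ge x/\rho-k$. Hence
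\begin{equation}\label{eq:large}
\E[p_i\cdot\one\{v_i>Z\}]\ge\int_Z^X\Big(\frac x\rho-k\Big)\frac{\mathrm dx}{x^2}\ge\frac1\rho\Big(\ln\frac XZ-\frac1\tau\Big).
\end{equation}

Payments are nonnegative, and the event $v_i>Z$ is disjoint from $\mathcal E$. We may therefore add~\eqref{eq:small} and the $n$ inequalities~\eqref{eq:large}. Let $\delta=\max\{0,\frac1k\ln(\tau\rho)-\ln k\}$ if (ii) holds, and $\delta=0$ otherwise. We obtain
\begin{equation}\label{eq:final}
\rho\ge\Big(1-\frac5\tau\Big)\ell+\delta-2.
\end{equation}
At $\rho=\rho_0$ we have $\ell\ge2\rho_0$, and~\eqref{eq:final} gives $\rho_0\ge1.9\rho_0-2$. This contradicts $\rho_0>2.3$. Increasing a ratio preserves achievability, so every achievable ratio exceeds $\rho_0$.

The right side of~\eqref{eq:final} increases with $\rho$, so we may evaluate it at $\rho_0$. There $5\ell/\tau=O(\ln2k)$ and $\ell=\ln k+\ln(\tau\rho_0)-\ln2$. The remaining claims follow from $\ln\rho_0\ge\ln\ln\tau-\ln2$.
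\end{proof}

For every $k$, both $\vcg$ and $\pab$ satisfy (i). Indeed, with $k+1$ deterministic values, the pay-as-bid auction has a private equilibrium in which everyone bids $v^{(k+1)}$ and ties favor higher values.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The reference $\fpa$ satisfies (i), and it satisfies (ii) by Lemma~\ref{lem:example}. Apply Lemma~\ref{lem:lower} with $k=1$.
\end{proof}

Since $\fpa\le\std$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine both ratios. The answer does not depend on equilibrium selection. By Theorem~\ref{thm:formula}, using the worst private equilibrium in place of the best amounts to changing $\tau$ by at most a constant factor.

\section{Selling Multiple Identical Items}\label{sec:multi}

\begin{theorem}\label{thm:multi}
For $k$ items, independent regular values and $\tau\ge100$, the following hold.
\begin{enumerate}
\item Both $\rho(\pab^+,\tau)$ and $\rho(\std,\tau)$ equal $(1+\frac1k)(\ln\tau+\ln\ln\tau)\pm O(\ln2k)$.
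\item If $k\ge2$, then $\rho(\pab,\tau)=\ln\tau\pm O(\ln k+\ln\ln\tau)$.
\item For each $A\in\{\vcg,\pab,\pab^+,\std\}$, we have $\rho(A,\tau)=\Theta(\ln(k\tau))$.
\end{enumerate}
\end{theorem}

By Lemmas~\ref{lem:mechanism} and~\ref{lem:lower}, it remains to find how fast each reference can grow with $s/u$. We use the inequality $1+\ln z\le z^\theta/\theta$ for $z\ge1$ and $0<\theta\le1$.

\subsection{Auctions with Side Information}

\begin{lemma}\label{lem:std}
With $\theta=1/(k+1)$, we have $\std\le12k^2s^\theta u^{1-\theta}$.
\end{lemma}
\begin{proof}
For $b\ge u$, a union bound over sets of $k$ buyers and Lemma~\ref{lem:regular} give
\[
\Pr[Y_1>b]\le\Big(\sum_{j\ne1}\Pr[v_j>b]\Big)^k\le\Big(\frac ub\Big)^k.
\]
The final bound is trivial for $b<u$. Lemma~\ref{lem:deviation} with $b=v^\theta u^{1-\theta}$ now gives $P_1(v)\le2v^\theta u^{1-\theta}$. Since $\Pr[v_1>t]\le s/t$, we have $\E[v_1^\theta]\le s^\theta/(1-\theta)\le2s^\theta$. By Lemma~\ref{lem:weak}, the other buyers pay at most $(k(k+1)+6)\,s^\theta u^{1-\theta}$. Finally, $k(k+1)+10\le12k^2$.
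\end{proof}

The pay-as-bid auction attains this exponent when the weak buyers know each other's values.

\begin{lemma}\label{lem:side}
The reference $\pab^+$ satisfies condition (ii) of Lemma~\ref{lem:lower}.
\end{lemma}
\begin{proof}
Call the buyer with deterministic value $x$ strong, and the other $k$ buyers weak. Let $Y$ be the lowest weak value, so that $\Pr[Y>b]=b^{-k}$ for $b\ge1$. Put $B=x^{1/(k+1)}$ and $y=\min(x,Y)$.

The weak buyers learn all values. The strong buyer learns $Y$ if $Y>B$, and otherwise learns only that $Y\le B$. The weak buyers bid $y$, and the strong buyer bids $\max(B,y)$. Ties favor higher values. Nobody overbids, and the loser has value $y$.

No buyer can win with a bid below $y$. A buyer who knows $y$ either wins at price $y$ or has value $y$, and so cannot gain by deviating. Now suppose that the strong buyer knows only $Y\le B$. Bidding $B$ wins for sure, so higher bids are worse, and bids below $1$ lose. The utility of a bid $b\in[1,B]$ is proportional to $(x-b)(1-b^{-k})$, whose derivative is
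\[
-1-(k-1)b^{-k}+kx\,b^{-k-1}\ge-1-(k-1)+k=0.
\]
So $B$ is optimal, and we have an equilibrium. The highest bid is always at least $B$, and hence so is the revenue.
\end{proof}

\subsection{Pay-as-Bid without Side Information}

With one item, a weak buyer who cannot beat the strong buyer loses nothing by bidding their value. With two or more items, a weak buyer can win without beating the strong buyer, and so has a reason to shade. We show that the weak bids then have an exponential tail, however heavy the tails of the values are.

\begin{lemma}\label{lem:pab}
If $k\ge2$, then $\pab\le8k\,u\,(1+\ln(s/u))$.
\end{lemma}
\begin{proof}
Fix a private equilibrium with bids $b_j$, and let $Q(t)=\sum_{j\ne1}\Pr[b_j>t]$. Since nobody overbids, Lemma~\ref{lem:regular} gives $Q(u)\le1$. We claim that $Q(t+2u)\le Q(t)/2$ for $t\ge u$. We may assume that $Q(t)>0$.

Consider a buyer $j\ne1$ with $v_j>t$. As $k\ge2$, a bid slightly above $t$ wins unless some buyer outside $\{1,j\}$ bids above $t$. So the equilibrium utility of $j$ is at least $(v_j-t)(1-Q(t))$. Almost surely the realized bid $b_j$ is a best response, and its utility is at most $v_j-b_j$. Hence
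\[
b_j-t\le(v_j-t)\,Q(t)\le v_j\,Q(t).
\]
Thus $b_j>t+2u$ implies $v_j>2u/Q(t)$. Since $2u/Q(t)\ge u$, Lemma~\ref{lem:regular} gives
\[
Q(t+2u)\le\sum_{j\ne1}\Pr\Big[v_j>\frac{2u}{Q(t)}\Big]\le\frac{Q(t)}2,
\]
as claimed.

It follows that $Q((2m+1)u)\le2^{-m}$ for every integer $m\ge0$. Buyer~1 can bid slightly above $(2m+1)u$ and lose with probability at most $2^{-m}$. As in Lemma~\ref{lem:deviation}, this gives $P_1(v)\le(2m+1)u+2^{-m}v$. Choosing $m=\lceil\log_2\max(1,v/u)\rceil$, we get
\[
P_1(v)\le u\,\big(4+3\ln\max(1,v/u)\big).
\]
Since $\Pr[v_1>t]\le s/t$, Buyer~1 pays at most $u(7+3\ln(s/u))$ in expectation. Adding the bound of Lemma~\ref{lem:weak} gives $u\,(k+13+(k+3)\ln(s/u))$, which is at most the stated bound.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For Statement~1, apply Lemma~\ref{lem:mechanism} with $\theta=1/(k+1)$ and $K=12k^2$. By Lemma~\ref{lem:std}, this gives the upper bound against $\std$, and hence against $\pab^+$. Lemmas~\ref{lem:lower} and~\ref{lem:side} give the lower bound against $\pab^+$, and hence against $\std$.

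For Statement~2, take $\theta=1/(2\ln\tau)$ and $K=12k^2/\theta$. Lemma~\ref{lem:pab} gives $\pab\le Ks^\theta u^{1-\theta}$. We have $1/(1-\theta)\le1+1/\ln\tau$ and $\ln K=O(\ln k+\ln\ln\tau)$. So Lemma~\ref{lem:mechanism} yields $L\le\ln\tau+O(\ln k+\ln\ln\tau)$. The lower bound is Lemma~\ref{lem:lower} under (i).

For Statement~3, each of the four references satisfies (i) and is at most $\std$. Its ratio therefore lies between $\frac12\ln(k\tau)$ and the upper bound of Statement~1.
\end{proof}

\section{Conclusions}

For independent regular bidders who do not overbid, the either-or guarantee extends from the second-price auction to all standard auctions at once. With one item this requires thresholds of infinite mean if a threshold mechanism is used. The first-price auction is then the hardest standard auction to beat, up to a constant factor, and we found the optimal ratio up to an additive constant.

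Two questions remain. Theorem~\ref{thm:formula} has no counterpart yet for $k\ge2$, where Lemma~\ref{lem:pab} bounds pay-as-bid revenue only from above. We also did not optimize the constant in Corollary~\ref{cor:constant}. It would be interesting to know the largest fraction of first-price revenue that a truthful prior-independent auction can secure on every regular instance.

\begin{thebibliography}{GMWW22}

\bibitem[AB20]{AB20}
A.~Allouah and O.~Besbes.
Prior-independent optimal auctions.
\emph{Management Science}, 66(10):4417--4432, 2020.

\bibitem[BBM17]{BBM17}
D.~Bergemann, B.~Brooks, and S.~Morris.
First-price auctions with general information structures: Implications for bidding and revenue.
\emph{Econometrica}, 85(1):107--143, 2017.

\bibitem[DGL+25]{DGL25}
X.~Deng, Y.~Guan, N.~Li, Z.~Wang, and J.~Zhang.
Ex-ante truthful distribution-reporting mechanisms.
arXiv:2507.04030, 2025.

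\bibitem[DRY15]{DRY15}
P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan.
Revenue maximization with a single sample.
\emph{Games and Economic Behavior}, 91:318--333, 2015.

\bibitem[FH18]{FH18}
Y.~Feng and J.~D. Hartline.
An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents).
In \emph{FOCS}, pages 404--415, 2018.

\bibitem[FILS15]{FILS15}
H.~Fu, N.~Immorlica, B.~Lucier, and P.~Strack.
Randomization beats second price as a prior-independent auction.
In \emph{EC}, page 323, 2015.

\bibitem[FJ24]{FJ24}
Y.~Feng and Y.~Jin.
Beyond regularity: Simple versus optimal mechanisms, revisited.
arXiv:2411.03583, 2024.

\bibitem[GHK+06]{GHK06}
A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks, and A.~Wright.
Competitive auctions.
\emph{Games and Economic Behavior}, 55(2):242--269, 2006.

\bibitem[GMWW22]{GMWW22}
G.~Guruganesh, A.~Mehta, D.~Wang, and K.~Wang.
Prior-independent auctions for heterogeneous bidders.
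arXiv:2207.09429, 2022.

\bibitem[HHT14]{HHT14}
J.~Hartline, D.~Hoy, and S.~Taggart.
Price of anarchy for auction revenue.
arXiv:1404.5943, 2014.

\bibitem[HJ21]{HJ21}
J.~D. Hartline and A.~Johnsen.
Lower bounds for prior independent algorithms.
arXiv:2107.04754, 2021.

\bibitem[HJL20]{HJL20}
J.~D. Hartline, A.~Johnsen, and Y.~Li.
Benchmark design and prior-independent optimization.
In \emph{FOCS}, pages 294--305, 2020.

\bibitem[JSSZ02]{JSSZ02}
M.~O. Jackson, L.~K. Simon, J.~M. Swinkels, and W.~R. Zame.
Communication and equilibrium in discontinuous games of incomplete information.
\emph{Econometrica}, 70(5):1711--1740, 2002.

\bibitem[Kir12]{Kir12}
R.~Kirkegaard.
A mechanism design approach to ranking asymmetric auctions.
\emph{Econometrica}, 80(5):2349--2364, 2012.

\bibitem[LTY06]{LTY06}
P.~Lu, S.-H. Teng, and C.~Yu.
Truthful auctions with optimal profit.
In \emph{WINE}, pages 27--36, 2006.

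\bibitem[MR00]{MR00}
E.~Maskin and J.~Riley.
Asymmetric auctions.
\emph{Review of Economic Studies}, 67:413--438, 2000.

\bibitem[MV08]{MV08}
S.~Micali and P.~Valiant.
Resilient mechanisms for truly combinatorial auctions.
Manuscript, 2008.

\bibitem[Mye81]{Mye81}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[PST20]{PST20}
R.~Paes Leme, B.~Sivan, and Y.~Teng.
Why do competitive markets converge to first-price auctions?
In \emph{The Web Conference}, 2020.

\bibitem[Vic61]{Vic61}
W.~Vickrey.
Counterspeculation, auctions, and competitive sealed tenders.
\emph{The Journal of Finance}, 16(1):8--37, 1961.

\end{thebibliography}

\end{document}
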